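# The Query Complexity of Finding a Most Preferred Composition under Finite Semilattice Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based composition, one seeks a collection of components that meets a functional requirement and is not dominated with respect to qualitative preferences. Santhanam, Basu and Honavar gave a formalism in which the user chooses how attribute values are aggregated and compared. Their algorithms may examine every feasible composition, even when a single most preferred one is wanted. We determine how far this can be improved under three assumptions. The attribute domain is a fixed finite set. Aggregation is associative, commutative and idempotent, as it is for minimum, maximum, and best or worst frontiers. The requirement is accessed through feasibility queries that force some components in and others out.

For $r$ components and at most $r$ attributes, we show that the optimal number of queries is $\Theta(r)$, or $r^{\Theta(\log r)}$, or $2^{\tilde\Theta(r^{1/(2d-1)})}$ for an integer $d\ge1$. Here $\tilde\Theta$ hides a factor of at most $\log^2 r$. Every case occurs, so the possible exponents in the last case are exactly $1,\frac13,\frac15,\dots$. A finite elimination procedure on the aggregated values decides which case applies.

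The algorithms are deterministic. The lower bounds hold for randomized algorithms and for every relative importance order. Under the Exponential Time Hypothesis, the superpolynomial lower bounds also apply to deterministic running time on explicit instances whose queries take polynomial time.

## 1. Introduction

A composition problem has a functional part, which says what collections of components are acceptable, and a preferential part, which says what acceptable collections are desirable. Santhanam, Basu and Honavar (2011) separate the two. A functional composition algorithm handles feasibility. The user supplies an aggregation function for each attribute, a strict partial order on the aggregated values, and an importance order on the attributes. These induce a dominance relation on compositions.

The least demanding guarantee they study is *weak completeness*: the output must contain at least one non-dominated feasible composition. Three of their four algorithms begin by generating all feasible compositions. The fourth prunes the search, but explores the whole search tree in the worst case. We ask how much of this work is necessary. The answer depends sharply on the user's choices, as the following example shows.

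### 1.1 Illustrative Example

A software system is assembled from a repository of $r$ packages, and each of its subsystems is an attribute. On each subsystem, a package has one of four values. The values $A$ and $B$ mean that it uses code from the corresponding vendor. The values $A^+$ and $B^+$ mean that it buys support from that vendor. The value of a composition on a subsystem is the set of values of its packages. Consider three preference statements, each applied to every subsystem.

$S1$. $\{A,A^+\}$ is preferred to $\{B\}$.

$S2$. $\{B,B^+\}$ is preferred to $\{A\}$.

$S3$. $\{A,A^+\}$ is preferred to $\{A\}$.

A solver tells us whether some acceptable system includes certain packages and avoids certain others. Suppose there are at most $r$ subsystems. If the user asserts only $S1$, then finding a most preferred system takes $\Theta(r)$ calls to the solver in the worst case. With $S1$ and $S2$, it takes $r^{\Theta(\log r)}$ calls. With all three statements, it takes $2^{\Theta(r)}$ calls.

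### 1.2 Problem Statement

We call a domain, an aggregation function and an order on aggregated values an *attribute type*. We address two questions.

- Given a type, how many feasibility queries does the best weakly complete algorithm need?
- Which growth rates arise as the type varies?

### 1.3 Contributions

We answer both questions for all types with a finite domain and an associative, commutative and idempotent aggregation function. The order on aggregated values is an arbitrary strict partial order.

1. We define when a type is *cyclic*, and we assign each type a *depth* in $\{1,2,\dots,\infty\}$. These determine the query complexity as in Table 1 (Theorem 1). We construct a type for every row and every depth.

2. We give algorithms attaining the upper bounds. They use the freedom to choose among incomparable values to limit the number of components that must be guessed.

3. We prove the lower bounds unconditionally. We also transfer the superpolynomial ones to running time, assuming the Exponential Time Hypothesis.

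| Type | Lower bound | Upper bound |
|---|---|---|
| Acyclic | $\Omega(r)$ | $O(r)$ |
| Cyclic, infinite depth | $r^{\Omega(\log r)}$ | $r^{O(\log r)}$ |
| Depth $d$, $2\le d<\infty$ | $2^{\Omega(r^{1/(2d-1)})}$ | $2^{O(r^{1/(2d-1)}\log^2 r)}$ |
| Depth $1$ | $2^{\Omega(r)}$ | $2^r$ |

Table 1: Queries needed for a fixed type, with $r$ components and at most $r$ attributes

### 1.4 Related Work

The closest earlier results concern the first and last rows of Table 1. For committees of fixed size and weakly ordered candidates, Aziz, Lang and Monnot (2018) show that finding a Pareto optimal committee is polynomial when agents judge a committee by its worst member. They show that it is NP-hard when agents judge by the best member. Ehlers (2015) considers totally ordered objectives and a monotone feasibility oracle. He finds one Pareto point by optimizing one coordinate at a time, and gives nearly matching query bounds for the whole front. Our algorithm for acyclic types is this standard serial method.

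Binshtok, Brafman, Domshlak and Shimony (2009) also fix properties of a subset one at a time, by solving a sequence of constraint problems, and they prove NP-hardness results for subset selection. Perny and Spanjaard (2002) give sufficient conditions for the correctness of preference-based graph search. We know of no earlier classification over all aggregation and comparison rules of the kind considered here, or of the two middle rows of Table 1 in this setting.

Our algorithms use exponential weights in the manner of Erdős and Selfridge (1973). A classification of similar form, in which the depth of a pruning procedure determines an exponent, is known for distributed graph problems (Balliu et al., 2022).

### 1.5 Organization

Section 2 defines the model. Section 3 introduces depth and states the classification. Section 4 presents the algorithms, with proofs in Appendix A. Section 5 proves the lower bounds, and Section 6 discusses the scope of the results.

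## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Constants in asymptotic notation may depend on the attribute type.

### 2.1 Aggregating and Comparing Values

**Definition 1** (Attribute Type). *An attribute type is a triple $\tau=(D,\Phi,\succ')$. Here $D$ is a finite nonempty set, $\Phi$ maps the nonempty subsets of $D$ onto a set $L$, and $\succ'$ is a strict partial order on $L$. We require*
$$\Phi(S)=\Phi(S')\ \Rightarrow\ \Phi(S\cup T)=\Phi(S'\cup T).$$

The requirement says that aggregates can be computed incrementally. It makes $\Phi(S)\vee\Phi(T):=\Phi(S\cup T)$ a well-defined associative, commutative and idempotent operation. Thus $L$ is a join-semilattice, ordered by $a\le b\Leftrightarrow a\vee b=b$.

The two orders on $L$ have different meanings. The relation $a\le b$ says that adding components can turn the value $a$ into $b$. The relation $a\succ' b$ says that the user prefers $a$ to $b$. We assume no connection between them. We write $a\succeq' b$ if $a=b$ or $a\succ'b$.

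### 2.2 Compositional Systems and Queries

An *instance* of type $\tau$ consists of:

- a repository $R$ of $r$ components, each with a value in $D$ on each of the attributes $X_1,\dots,X_m$;
- a strict partial order $\rhd$ on the attributes, called relative importance;
- a nonempty family $\mathfrak C$ of nonempty subsets of $R$, called the feasible compositions.

We number the attributes so that $X_i\rhd X_j$ implies $i<j$. For a nonempty $\mathcal C\subseteq R$, let $v_i(\mathcal C)\in L$ be the result of applying $\Phi$ to the set of values of its components on $X_i$. We write $v_i(W)$ for $v_i(\{W\})$. Then $v_i(\mathcal C)=\bigvee_{W\in\mathcal C}v_i(W)$, and this value is already attained by a subset of $\mathcal C$ with at most $|D|$ components.

An algorithm knows everything except $\mathfrak C$, which it accesses as follows.

**Definition 2** (Feasibility Query). *For $I\subseteq U\subseteq R$, the query $(I,U)$ asks whether some $\mathcal C\in\mathfrak C$ satisfies $I\subseteq\mathcal C\subseteq U$.*

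**Remark.** Queries model the incremental functional composition algorithms of Santhanam et al. (2011, Definition 2), with composition taken to be set union. Such an algorithm lists the one-component extensions of a partial composition that can be completed to a feasible one. One call is simulated by $r$ queries, so our lower bounds apply to these calls up to a factor of $r$. Conversely, the query $(I,U)$ is answered by running the incremental algorithm on the repository $U$ and adding the members of $I$ one at a time.

### 2.3 Dominance

**Definition 3** (Dominance; Santhanam et al., 2011). *$\mathcal U\succ_d\mathcal C$ if there is an attribute $X_j$, called a witness, such that $v_j(\mathcal U)\succ'v_j(\mathcal C)$, and $v_k(\mathcal U)\succeq'v_k(\mathcal C)$ for every $k$ for which $X_j\rhd X_k$ does not hold.*

A feasible composition is *most preferred* if no feasible composition dominates it. An algorithm is *weakly complete* if it returns a set of feasible compositions that includes a most preferred one. We use only two properties of dominance.

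**Proposition 1.**

*(i) If $v_i(\mathcal U)\succeq'v_i(\mathcal C)$ for all $i$, strictly for some $i$, then $\mathcal U\succ_d\mathcal C$.*

*(ii) If $\mathcal U\succ_d\mathcal C$ and $i$ is the least index with $v_i(\mathcal U)\ne v_i(\mathcal C)$, then $v_i(\mathcal U)\succ'v_i(\mathcal C)$.*

*Proof.* In (i), any strictly improved attribute is a witness. In (ii), a witness $X_j$ has $j\ge i$. Hence $X_j\rhd X_i$ fails, and $v_i(\mathcal U)\succeq'v_i(\mathcal C)$. □

## 3. The Depth of an Attribute Type

Suppose we want a composition with value $c$ on some attribute. Excluding components ensures that the value is at most $c$. The solver may still find a composition with a smaller value $b$, and $b$ may be dominated. The following definitions measure how hard this outcome is to avoid.

### 3.1 Defects and Elimination

**Definition 4** (Defect, Cyclic Type). *Let $\emptyset\ne M\subseteq L$ and $c\in M$. A defect of $c$ relative to $M$ is an element $b\in L$ such that $b\le c$ and $c'\succ'b$ for some $c'\in M$. The type is cyclic if there is a nonempty $M$ in which every element has a defect. Otherwise it is acyclic.*

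**Definition 5** (Depth). *Given $\emptyset\ne M\subseteq L$, put $M^1=M$. Obtain $M^{t+1}$ from $M^t$ by simultaneously removing every $c$ that has a defect $b$, relative to $M$, such that $M^t\cup\{b\}$ has a lower bound in $(L,\le)$. The depth of the type is the least $d\ge 1$ such that $M^{d+1}=\emptyset$ for some nonempty $M$. It is $\infty$ if there is no such $d$.*

A type of finite depth is cyclic. Both notions can be computed by inspecting the subsets of $L$.

### 3.2 The Classification

Let $Q_\tau(r)$ be the least worst-case number of queries of a deterministic weakly complete algorithm, over instances of type $\tau$ with $r$ components and at most $r$ attributes.

**Theorem 1** (Classification). *Let $\tau$ be an attribute type as in Definition 1.*

*(a) If $\tau$ is acyclic, then $Q_\tau(r)=\Theta(r)$.*

*(b) If $\tau$ is cyclic and has infinite depth, then $Q_\tau(r)=r^{\Theta(\log r)}$.*

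*(c) If $\tau$ has finite depth $d$, then*
$$\Omega\big(r^{1/(2d-1)}\big)\ \le\ \log Q_\tau(r)\ \le\ O\big(r^{1/(2d-1)}\log^2r\big).$$

*The upper bounds are attained by algorithms that return a single most preferred composition. The lower bounds hold for every importance order on the attributes of the hard instances, and for randomized algorithms that succeed with probability at least $1/2$.*

The upper bounds are Theorems 2–4, except when $d=1$, where we simply test all subsets of $R$. The lower bounds are Theorem 5.

### 3.3 Every Case Occurs

If $b\le c$ and $c\succ'b$ for some $b,c$, then $M=\{c\}$ shows that the depth is 1. We then say that *an extension can improve a value*.

***Example.*** In Section 1.1, $\Phi(S)=S$ and $\le$ is inclusion.

- Under $S1$ alone, a set $M$ with any defect must contain $\{A,A^+\}$, which has no defect itself. The type is acyclic.
- Under $S1$ and $S2$, the set $\{\{A,A^+\},\{B,B^+\}\}$ shows that the type is cyclic. Any $M$ in which every element has a defect contains one of these two values, and hence also the other. They are disjoint, so $M$ has no lower bound and $M^2=M$. The depth is infinite.
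- With $S3$, an extension can improve a value, so the depth is 1. ⋄

**Proposition 2** (All Depths Occur). *For every integer $d\ge1$ there is a type of depth $d$ with $|D|=3d$.*

*Proof.* Let $D=\{p_t,\alpha_t,\beta_t:t\in[d]\}$ and $\Phi(S)=S$. Put
$$b_t=\{p_t,\alpha_t\},\qquad c_t=\{p_1,\dots,p_t,\alpha_t,\beta_t\}.$$
Let the only preferences be $c_{t+1}\succ'b_t$ for $t\in[d]$, where $c_{d+1}=c_1$. The only possible defect of $c_t$ is $b_t$.

Suppose the elimination empties a set $M$. Every element of $M$ has a defect, so $M$ contains some $c_t$. The defect of $c_t$ forces $c_{t+1}\in M$, so $M$ contains all of $c_1,\dots,c_d$. For $u>t$ we have $b_u\cap c_t=\emptyset$, so $c_u$ cannot be removed in a step at which $c_t$ is present. By induction, $c_t,\dots,c_d\in M^t$ for $t\le d$. The depth is therefore at least $d$.

For $M=\{c_1,\dots,c_d\}$, the lower bound $\{p_t\}$ removes $c_t$ at step $t$. Hence $M^{d+1}=\emptyset$. □

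The intermediate growth rates require sufficiently incomplete preferences. Recall that $\succ'$ is an *interval order* if the sets $\{b:c\succ'b\}$ are linearly ordered by inclusion. Total and weak orders are interval orders.

**Proposition 3.** *If $\succ'$ is an interval order, then the type has depth 1 when an extension can improve a value, and is acyclic otherwise.*

*Proof.* Suppose every element of $M$ has a defect. Choose $c\in M$ for which $\{b:c\succ'b\}$ is largest. A defect $b$ of $c$ then satisfies both $b\le c$ and $c\succ'b$. □

For other orders, the depth can be 1 even though no extension improves a value.

***Example.*** Let $D=\{x,x',y,y'\}$, where $x$ is better than $x'$, $y$ is better than $y'$, and no other values are comparable. Let $\Phi(S)$ be the worst frontier of $S$, that is, its set of minimal elements. Prefer one frontier to another if every member of the second is worse than some member of the first. These are Definitions 6 and 8 of Santhanam et al. (2011), whose Proposition 6 shows that no extension improves a value.

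Take $M=\{\{x',y\},\{x,y'\}\}$. Its elements have the defects $\{x'\}$ and $\{y'\}$. The value $\{x\}$ is a lower bound of $M\cup\{\{x'\}\}$, and $\{y\}$ is a lower bound of $M\cup\{\{y'\}\}$. Hence $M^2=\emptyset$. ⋄

## 4. Algorithms for Finding a Most Preferred Composition

The proofs for this section are in Appendix A.

### 4.1 Fixing One Attribute at a Time

All our algorithms implement the following scheme. The families $\mathfrak C_i$ are never listed.

---

**Algorithm 1** FixAttributes

1. $\mathfrak C_0\leftarrow\mathfrak C$; $R_0\leftarrow R$
2. **for** round $i=1,\dots,m$ **do**
3. &emsp; $V_i\leftarrow\{v_i(\mathcal C):\mathcal C\in\mathfrak C_{i-1}\}$
4. &emsp; choose a $\succ'$-maximal element $\ell_i$ of $V_i$
5. &emsp; $\mathfrak C_i\leftarrow\{\mathcal C\in\mathfrak C_{i-1}:v_i(\mathcal C)=\ell_i\}$
6. &emsp; $R_i\leftarrow\{W\in R_{i-1}:v_i(W)\le\ell_i\}$
7. **return** a member of $\mathfrak C_m$

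---

Each $\mathfrak C_i$ is nonempty, and its members are subsets of $R_i$.

**Proposition 4** (Soundness). *For any choices in Line 4, every member of $\mathfrak C_m$ is most preferred.*

For an acyclic type, $\ell_i$ can be chosen so that every feasible subset of $R_i$ belongs to $\mathfrak C_i$. It then suffices to exclude components.

**Theorem 2** (Acyclic Types). *For an acyclic type, a most preferred composition can be found with $|L|m+r$ queries.*

### 4.2 Certificates

In general, we must also force some components into the composition.

**Definition 6** (Certificate). *An $i$-certificate is a nonempty set $I\subseteq R_i$ such that there are no $j\le i$ and $b\in V_j$ with $v_j(I)\le b<\ell_j$.*

**Proposition 5.** *Suppose that the choices in Line 4 ensure, for each $i$, that every member of $\mathfrak C_i$ contains an $i$-certificate of size at most $K$. Then Algorithm 1 can be implemented with $O(m(r+1)^{K+|D|})$ queries.*

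**Definition 7** (Charging and Discarding). *In round $i$, a value $\ell$ charges a component $W$ if $v_i(W)\le b<\ell$ for some $b\in V_i$. It discards $W$ if $v_i(W)\not\le\ell$.*

A value cannot both charge and discard the same component.

To build a certificate inside $\mathcal C\in\mathfrak C_i$, start with one or more components of $\mathcal C$, called *anchors*. If $\ell_j$ leaves one of the anchors uncharged, the condition for round $j$ already holds. Otherwise, add at most $|D|$ components of $\mathcal C$ that attain $\ell_j$ on $X_j$. Our task is therefore to limit how often a surviving anchor is charged.

In round $i$, let $M$ be the set of $\succ'$-maximal elements of $V_i$. Let $O_t$ be the set of $\le$-minimal elements of $M^t$. The next proposition connects depth to the algorithm.

**Proposition 6.** *We have $O_1\supseteq O_2\supseteq\cdots$. If some member of $O_{t+1}$ charges $W$, then some member of $O_t$ discards $W$.*

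### 4.3 Types of Infinite Depth

If the depth is infinite, the sets $O_t$ stabilize at a nonempty set $O$. Every component that can be charged by a member of $O$ can be discarded by another member. A weighting argument then limits each surviving component to $O(\log r)$ charges.

**Theorem 3** (Infinite Depth). *For a type of infinite depth, a most preferred composition can be found with $m\,r^{O(\log r)}$ queries.*

### 4.4 Types of Finite Depth

Let the depth be $d$, with $2\le d<\infty$. Then $O_1,\dots,O_d$ are nonempty in every round. Set
$$q=|L|,\qquad s=\max\{2,\lceil r^{1/(2d-1)}\rceil\},\qquad \delta=\frac1{4qs}.$$

The idea is to choose from $O_{t+1}$ about $s$ times as often as from $O_t$. The choices from $O_t$ discard components that would otherwise accumulate many charges. Nothing offsets the choices from $O_1$, but these occur only once in about $s^{d-1}$ rounds. We can therefore afford about $s^d$ rounds. If every choice discards more than $s^{d-1}$ components, there are no more rounds than this. If some choice discards fewer, we obtain a small set of anchors, which limits the rest of the run.

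The rule for Line 4 has two phases. Each phase has its own set $A$ of anchors, a counter $k(W)$ for each anchor, and a counter $g$. All counters start at zero. After round $i$, the *weight* is
$$H=\sum_{W\in A\cap R_i}(1+\delta)^{k(W)}.$$

A *move* is a pair $(t,\ell)$ with $t\in[d]$ and $\ell\in O_t$. It sets $\ell_i=\ell$. If $t=1$, it increments $g$. If $t\ge2$, it increments $k(W)$ for each $W\in A\cap R_{i-1}$ that $\ell$ charges. Only moves change the counters.

---

**Algorithm 2** ChooseValue (round $i$)

*Phase 1, with $A=R$:*

1. If $|O_1|=1$, choose its element.
2. Otherwise, if some $\ell\in O_1$ discards at most $s^{d-1}$ members of $R_{i-1}$, choose any $\ell_i\in O_1\setminus\{\ell\}$. Start Phase 2 in the next round. Its anchors are the members of $R_{i-1}$ that $\ell$ would have discarded.
3. Otherwise, make a move that minimizes the new value of $g+H/r$.

*Phase 2:*

4. If some member of $O_d$ charges no member of $A\cap R_{i-1}$, choose it.
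5. Otherwise, make a move that minimizes the new value of $g+2qs^{2-d}H$.

---

**Theorem 4** (Finite Depth). *For a type of finite depth $d\ge2$, Algorithms 1 and 2 find a most preferred composition with $m\,2^{O(r^{1/(2d-1)}\log^2r)}$ queries.*

## 5. Lower Bounds on Complexity

An algorithm may return any of many incomparable solutions, so a hard instance must make all of them difficult to find. We arrange for every most preferred composition to contain the same hidden code.

### 5.1 Hiding a Code

Fix a nonempty $M\subseteq L$ in which every element has a defect, and choose a defect $b(c)$ for each $c\in M$. Let $Z$ be a finite set of attributes, listed in a fixed order.

**Definition 8** (Cover). *For $s\ge1$, an $s$-cover is a set $\Omega\subseteq L^Z$ with the following property. For every $\sigma\in M^Z$, there is $\omega\in\Omega$ such that $\omega_z\le\sigma_z$ for all $z$, and $\omega_z\le b(\sigma_z)$ for at least $s$ attributes $z$.*

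Given an $s$-cover and an integer $N\ge2$, we build a repository from disjoint *blocks* of $|D|$ components. A block can be given any aggregated valuation in $L^Z$. To do so, choose for each attribute a subset of $D$ with the desired aggregate, and distribute its elements over the components, with repetition.

For each $(\omega,z,c)\in\Omega\times Z\times M$, create the $N+2$ blocks in Table 2.

| Block | Value on $z$ | Value on $z'\ne z$ |
|---|---|---|
| $\mathrm{Plain}(\omega,z,c)$ | $c$ | $\omega_{z'}$ |
| $\mathrm{Defect}(\omega,z,c)$ | $b(c)$ | $\omega_{z'}$ |
| $\mathrm{Repair}(\omega,z,c,y)$, for $y\in[N]$ | $c$ | $\omega_{z'}$ |

Table 2: Blocks of the repository

The number of components is
$$r_0=|D|\,|\Omega|\,|Z|\,|M|\,(N+2)\ \ge\ |Z|.\tag{1}$$

To form a *candidate*, choose $\omega\in\Omega$, a vector $\sigma\in M^Z$, and a set $J\subseteq Z$ of size $s$. They must satisfy $\omega_z\le\sigma_z$ for all $z$, and $\omega_z\le b(\sigma_z)$ for $z\in J$. The candidate is the union of:

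- $\mathrm{Plain}(\omega,z,\sigma_z)$ for each $z\notin J$;
- $\mathrm{Defect}(\omega,z,\sigma_z)$ for each $z\in J$;
- at most one block $\mathrm{Repair}(\omega,z,\sigma_z,y)$ for each $z\in J$.

The candidate is *complete* if it has $s$ repair blocks. Their labels $y$, in the order of $Z$, then form its *code* in $[N]^s$. For $Y\subseteq[N]^s$, let $\mathfrak C_Y$ consist of all incomplete candidates and all complete candidates with code in $Y$.

**Proposition 7.** *If $Y\ne\emptyset$, then for every importance order, every most preferred member of $\mathfrak C_Y$ is complete.*

*Proof.* Consider the value of a candidate on an attribute $z$. Blocks belonging to other attributes contribute $\omega_z$, which is absorbed by the conditions on $\omega$. The value is therefore $b(\sigma_z)$ if $z\in J$ has no repair block, and $\sigma_z$ otherwise.

Take an incomplete candidate. For each unrepaired $z\in J$, choose $\sigma'_z\in M$ with $\sigma'_z\succ'b(\sigma_z)$. This is possible because $b(\sigma_z)$ is a defect. Put $\sigma'_z=\sigma_z$ elsewhere.

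Apply the cover property to $\sigma'$ and use any code in $Y$. This gives a complete member of $\mathfrak C_Y$ with valuation $\sigma'$. It dominates the incomplete candidate by Proposition 1(i). □

**Proposition 8.** *Suppose a randomized algorithm makes at most $Q$ queries and is weakly complete with probability at least $1/2$ on each family $\mathfrak C_{\{h\}}$, $h\in[N]^s$. Then $Q\ge N^s/2-1$.*

*Proof.* Suppose a query $(I,U)$ has different answers on $\mathfrak C_\emptyset$ and $\mathfrak C_{\{h\}}$. Then a complete candidate $\mathcal C$ with code $h$ satisfies $I\subseteq\mathcal C\subseteq U$, and no incomplete candidate does.

If a repair block of $\mathcal C$ were disjoint from $I$, deleting it would give such an incomplete candidate. Hence the repair blocks meeting $I$ are exactly those of $\mathcal C$, and $I$ determines $h$. Each query thus distinguishes $\mathfrak C_\emptyset$ from $\mathfrak C_{\{h\}}$ for at most one $h$.

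Fix the random bits and run the algorithm on $\mathfrak C_\emptyset$. For all but at most $Q$ codes $h$, the run on $\mathfrak C_{\{h\}}$ is identical and has the same output. By Proposition 7, a correct output for $\mathfrak C_{\{h\}}$ contains a candidate with code $h$. Since its members are feasible, it contains no other code. The common output is therefore correct for at most one $h$.

Averaging over $h$ and the random bits gives $(Q+1)/N^s\ge1/2$. □

### 5.2 Small Covers

Every cyclic type has a cover of exponential size. Finite depth gives one of polynomial size.

**Proposition 9** (Grid Cover). *Suppose $M^{d+1}=\emptyset$. For a suitable choice of the defects $b(c)$ and every $s\ge1$, there is an $s$-cover with $|Z|=n^d$ and $|\Omega|\le|M|n^{d-1}$, where $n=s|M|$.*

*Proof.* Say that $c$ has *level* $t$ if $c\in M^t\setminus M^{t+1}$. For such a $c$, choose a defect $b(c)$ responsible for its removal, and a lower bound $p(c)$ of $M^t\cup\{b(c)\}$. Some element has level 1, since otherwise the elimination would never change $M$. Hence $M$ has a lower bound $p^*$.

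Let $Z=[n]^d$. For a word $u$ over $[n]$ of length at most $d$, let $Z_u$ be the set of points with prefix $u$. For each $c\in M$ of level $t$ and each $u\in[n]^{t-1}$, put in $\Omega$ the vector
$$\omega^{u,c}_z=\begin{cases}p(c)&\text{if }z\in Z_u,\\ p^*&\text{otherwise.}\end{cases}$$
There are at most $|M|n^{d-1}$ such vectors.

Given $\sigma\in M^Z$, choose a longest word $u$ such that $\sigma_z\in M^{|u|+1}$ for all $z\in Z_u$. The empty word qualifies. No word of length $d$ qualifies, since $M^{d+1}=\emptyset$. Put $t=|u|+1\le d$.

By maximality, each of the $n$ disjoint sets $Z_{uj}$, $j\in[n]$, contains a point $z$ with $\sigma_z\notin M^{t+1}$. At these points, $\sigma_z$ has level exactly $t$. Since $n=s|M|$, at least $s$ of them have the same value $c$.

The vector $\omega^{u,c}$ has the required properties. On $Z_u$ we have $p(c)\le\sigma_z$, because $\sigma_z\in M^t$. Elsewhere, $p^*\le\sigma_z$. At the $s$ chosen points, $p(c)\le b(c)=b(\sigma_z)$. □

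**Theorem 5** (Query Lower Bounds). *Consider instances with $r$ components and at most $r$ attributes. For any importance order, an algorithm that is weakly complete with probability at least $1/2$ needs, in the worst case:*

*(a) $\Omega(r)$ queries for every type;*

*(b) $r^{\Omega(\log r)}$ queries for every cyclic type;*

*(c) $2^{\Omega(r^{1/(2d-1)})}$ queries for every type of finite depth $d$.*

*Proof.* (a) Let $\mathfrak C$ consist of one unknown nonempty set. There are $2^r-1$ possibilities. For fixed random bits, $Q$ queries allow at most $2^Q$ outputs, so $2^Q\ge(2^r-1)/2$.

(b) Let $Z=[s]$ and $\Omega=\{(b(\sigma_z))_{z\in Z}:\sigma\in M^Z\}$. This is an $s$-cover of size at most $|M|^s$. With $N=2^s$, Equation (1) gives $r_0=2^{O(s)}$, while Proposition 8 gives $Q\ge2^{s^2-1}-1$.

(c) Use Proposition 9 with $N=2$. Then $r_0=O(s^{2d-1})$ and $Q\ge2^{s-1}-1$.

For a given large $r$, we can ensure $r_0\le r$ with $s=\Theta(\log r)$ in (b) and $s=\Theta(r^{1/(2d-1)})$ in (c). We then add $r-r_0$ components that occur in no feasible composition. □

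### 5.3 Explicit Requirements

The Exponential Time Hypothesis (Impagliazzo & Paturi, 2001) implies that no deterministic algorithm decides 3-SAT on $v$ variables in time $2^{o(v)}$. Under this hypothesis, the lower bounds persist when the algorithm can read the requirement.

**Theorem 6** (Time Lower Bounds). *Assume the Exponential Time Hypothesis. For every cyclic type there is a class of instances, described by $r^{O(1)}$ bits and with queries answerable in polynomial time, on which no deterministic weakly complete algorithm runs in time $r^{o(\log r)}$. For a type of finite depth $d$, the same holds with time $2^{o(r^{1/(2d-1)})}$.*

*Proof.* Let $\psi$ be a 3-CNF formula with $v$ variables. Use the repository of Theorem 5(b) with $s=\lceil\sqrt v\rceil$, or that of Theorem 5(c) with $s=v$. In either case, a code has at least $v$ bits. Let $Y$ be the set of codes whose first $v$ bits satisfy $\psi$. The instance is described by its labeled blocks and $\psi$.

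By Proposition 7, $\psi$ is satisfiable exactly when the output of a weakly complete algorithm contains a complete candidate. In the two cases, $r=2^{O(\sqrt v)}$ and $r=O(v^{2d-1})$. Either stated running time would therefore decide satisfiability in time $2^{o(v)}$.

It remains to answer a query $(I,U)$ in polynomial time. Call a block *required* if it meets $I$, and *allowed* if it is contained in $U$. Deleting a repair block preserves feasibility, so we need only consider candidates whose repair blocks are exactly the required ones. If there are $s$ of these, check that their code belongs to $Y$.

Next, try each $\omega$ to which all required blocks belong. For each $z$, inspect the $|M|$ possible values of $\sigma_z$. This shows whether $z\in J$ and whether $z\notin J$ can be realized with allowed blocks that include all required blocks for $z$. A suitable candidate exists exactly when every $z$ admits an option, at most $s$ attributes must be in $J$, and at least $s$ can be in $J$. □

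## 6. Summary and Discussion

### 6.1 Summary

For a fixed finite domain and semilattice aggregation, cyclicity and depth determine the query complexity of weak completeness, to the precision of Table 1. For types of depth 1, exhaustive search is optimal up to a constant factor in the exponent. Every other type admits a subexponential algorithm, and a polynomial number of queries suffices exactly for the acyclic types.

### 6.2 Discussion

*Other Dominance Relations.* The proofs use dominance only through Proposition 1. The classification therefore holds for every relation that contains Pareto dominance and is contained in a known lexicographic order of the attributes. In particular, it does not require $\succ_d$ to be transitive.

*Other Aggregation Functions.* Sums and averages depend on multiplicities and are outside Definition 1. Our constants depend on the type, so the bounds do not address domains that grow with the repository. The types that realize the intermediate rates were constructed for that purpose, and we do not know how often they arise in applications.

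*Open Problems.* For $2\le d<\infty$, a factor of $\log^2r$ remains between the exponents of our bounds. It would also be interesting to classify types for a restricted class of requirements, such as paths in a given acyclic graph, where an algorithm can use more than feasibility queries.

## Appendix A. Proofs of Propositions and Theorems in Section 4

**Proof of Proposition 4.** Suppose a feasible $\mathcal U$ dominates $\mathcal C\in\mathfrak C_m$. Let $i$ be the first attribute on which their values differ. Then $\mathcal U\in\mathfrak C_{i-1}$, so $v_i(\mathcal U)\in V_i$. Proposition 1(ii) gives $v_i(\mathcal U)\succ'\ell_i$, contrary to the choice of $\ell_i$. □

In the next two proofs we use the following *extraction* procedure. Given a positive query $(I,U)$, go through $U\setminus I$ and delete each component whose removal from the current $U$ leaves the answer positive. The final set contains a feasible $\mathcal C\supseteq I$. It equals $\mathcal C$, since any other component would have been deleted. This takes at most $r$ queries.

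**Proof of Theorem 2.** We first list $L$ so that no element is below, or preferred to, an earlier element. Let $M$ be the set of elements not yet listed. By acyclicity, some element of $M$ has no defect. Choose a $\le$-minimal such element $c$.

Any element of $M$ below $c$ would also have no defect, so $c$ is $\le$-minimal in $M$. No element of $M$ is preferred to $c$, since otherwise $c$ would be its own defect. List $c$ next, and repeat.

In round $i$, let $\ell_i$ be the first $\ell$ in the list for which the query
$$(\emptyset,\ \{W\in R_{i-1}:v_i(W)\le\ell\})$$
is positive. We show by induction that this choice is valid and that $\mathfrak C_i$ consists of all feasible subsets of $R_i$. The latter holds for $i=0$.

Every member of $V_i$ gives a positive query, so none precedes $\ell_i$. Hence none is strictly below $\ell_i$ or preferred to it. There is a feasible $\mathcal C\subseteq R_i$, and every such $\mathcal C$ belongs to $\mathfrak C_{i-1}$ by induction. Its value $v_i(\mathcal C)$ lies in $V_i$ and is at most $\ell_i$, so it equals $\ell_i$. This proves both claims.

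Finally, apply extraction to $(\emptyset,R_m)$. □

**Proof of Proposition 5.** Let $I$ be an $i$-certificate, and let $\mathcal C$ be feasible with $I\subseteq\mathcal C\subseteq R_i$. We claim that $\mathcal C\in\mathfrak C_i$. If $\mathcal C\in\mathfrak C_{j-1}$ for some $j\le i$, then $v_j(\mathcal C)\in V_j$ and
$$v_j(I)\le v_j(\mathcal C)\le\ell_j.$$
Definition 6 forces $v_j(\mathcal C)=\ell_j$, so $\mathcal C\in\mathfrak C_j$. The claim follows by induction on $j$.

Once $V_1,\dots,V_i$ and $\ell_1,\dots,\ell_i$ are known, $i$-certificates can be recognized without queries. To compute $V_{i+1}$, take each $i$-certificate $I$ of size at most $K+|D|$ and ask
$$(I,\ \{W\in R_i:v_{i+1}(W)\le v_{i+1}(I)\}).$$
By the claim, a positive answer implies $v_{i+1}(I)\in V_{i+1}$.

Conversely, let $\mathcal C\in\mathfrak C_i$. Enlarge its small certificate by at most $|D|$ components of $\mathcal C$ that attain $v_{i+1}(\mathcal C)$. The result is still a certificate, and its query is positive. Hence the positive answers give exactly $V_{i+1}$.

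After round $m$, find an $m$-certificate $I$ of size at most $K$ for which $(I,R_m)$ is positive, and apply extraction. The bound follows because $R$ has at most $(r+1)^{K+|D|}$ subsets of size at most $K+|D|$. □

**Proof of Proposition 6.** If $c'\le c$ are in $M$, then every defect of $c'$ is a defect of $c$. By induction on $t$, each $M^t$ is downward closed in $M$. Therefore $O_t=O_1\cap M^t$, and the sets $O_t$ are nested.

Suppose $\ell\in O_{t+1}$ charges $W$, so that $v_i(W)\le b<\ell$ for some $b\in V_i$. Since $\ell$ is $\le$-minimal in $M$, we have $b\notin M$. Thus $b$ is not $\succ'$-maximal in $V_i$, and some member of $M$ is preferred to it. This makes $b$ a defect of $\ell$.

Since $\ell\in M^{t+1}$, the set $M^t\cup\{b\}$ has no lower bound. As $v_i(W)\le b$, there is $c\in M^t$ with $v_i(W)\not\le c$. Any $\ell'\in O_t$ with $\ell'\le c$ discards $W$. □

**Proof of Theorem 3.** Put $q=|L|$. Let $k(W)$ count the rounds so far in which the chosen value charged $W$, and let
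$$H=\sum_{W\in R_i}(1+1/q)^{k(W)}.$$
Initially $H=r$. In each round, take $t$ with $M^t=M^{t+1}$. The set $O=O_t=O_{t+1}$ is nonempty because the depth is infinite. Choose $\ell_i\in O$ to minimize the new value of $H$.

Compare this with a uniformly random choice from $O$. If no member of $O$ charges $W$, the term of $W$ cannot increase. Otherwise, Proposition 6 shows that $W$ is discarded with probability at least $1/q$. Its term is then multiplied in expectation by at most $(1-1/q)(1+1/q)\le1$.

The minimizing choice therefore keeps $H\le r$, so $k(W)=O(\log r)$ for all $W\in R_i$. For $\mathcal C\in\mathfrak C_i$, take any $W\in\mathcal C$ as the anchor. The construction in Section 4.2 gives a certificate of size at most $1+|D|k(W)$. Proposition 5 completes the proof. □

**Proof of Theorem 4.** We compare each minimizing move with a random one.

*A random move.* Choose $t\in[d]$ with probability
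$$\pi_t=\frac{s^t}{s+s^2+\dots+s^d},$$
and then choose $\ell$ uniformly from $O_t$. Since $s\ge2$, we have $\pi_1+\dots+\pi_t\le2\pi_t$. The expected increase of $g$ is $\pi_1\le s^{1-d}$.

Consider an anchor $W\in R_{i-1}$. If no member of $O_2$ charges $W$, its term in $H$ cannot increase. Otherwise, let $t\in\{2,\dots,d\}$ be the largest index such that some member of $O_t$ charges $W$.

The counter $k(W)$ increases with probability at most $2\pi_t=2s\pi_{t-1}$. By Proposition 6, $W$ is discarded with probability at least $\pi_{t-1}/q$. These events are disjoint. The term of $W$ is therefore multiplied in expectation by at most
$$1+2s\delta\pi_{t-1}-\frac{\pi_{t-1}}q=1-\frac{\pi_{t-1}}{2q}.$$
It follows that
$$\mathbb E[\Delta H]\le0.\tag{2}$$
Moreover, each term of $H$ is at least 1. If some member of $O_d$ charges an anchor in $R_{i-1}$, then
$$\mathbb E[\Delta H]\le-\frac{\pi_{d-1}}{2q}.\tag{3}$$

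*Phase 1.* In Line 1 we have $O_1=O_2=\{\ell_i\}$. By Proposition 6, any component charged by $\ell_i$ would also be discarded by it, which is impossible. Such a round charges no component.

Each execution of Line 3 discards more than $s^{d-1}$ components, since every move chooses a member of $O_1$. There are thus at most $r/s^{d-1}\le s^d$ executions. By (2), each increases $g+H/r$ by at most $s^{1-d}$. The other lines do not increase this quantity, and it starts at 1. Throughout Phase 1, therefore,
$$g+H/r\le s+1.\tag{4}$$

*Phase 2.* Line 4 charges no surviving anchor and does not increase $H$. In Line 5, inequality (3) applies. Since $\pi_{d-1}=s^{d-2}\pi_1$, a random move changes $g+2qs^{2-d}H$ in expectation by at most
$$\pi_1-s^{2-d}\pi_{d-1}=0.$$
The minimizing move does not increase this quantity. At the start of the phase, $g=0$ and $H\le s^{d-1}$. Throughout Phase 2, therefore,
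$$g+2qs^{2-d}H\le2qs.\tag{5}$$

*Size of the certificates.* By (4) and (5), in each phase $g=O(s)$ and $H\le r^{O(1)}$. Every surviving anchor consequently satisfies
$$k(W)\le\frac{\ln H}{\ln(1+\delta)}=O(s\log r).$$

Let $\mathcal C\in\mathfrak C_i$. None of its components has been discarded. Choose any $W\in\mathcal C$ as its anchor for Phase 1.

Suppose Line 2 was executed in a round $j\le i$, with $\ell$ as in that line. The values $\ell$ and $\ell_j$ are distinct $\le$-minimal elements of $M$, so $v_j(\mathcal C)=\ell_j\not\le\ell$. Hence some $W'\in\mathcal C$ has $v_j(W')\not\le\ell$. This component is an anchor of Phase 2.

Build a certificate as in Section 4.2, starting from $W$ and, if Line 2 has been executed, $W'$. Further components are needed only for:

- the single execution of Line 2;
- the moves with $t=1$, counted by $g$ in each phase;
- the moves counted by $k(W)$ in Phase 1 and by $k(W')$ in Phase 2.

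There are $O(s\log r)$ such rounds, so the certificate has size $O(s\log r)$. By Proposition 5, the number of queries is
$$m\,r^{O(s\log r)}=m\,2^{O(r^{1/(2d-1)}\log^2r)}.\qquad\square$$
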